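# How Precise Can Liquid Resource Types Be? A Dichotomy for Quicksort on Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Liquid resource types describe the cost of a program by a potential that may depend on the values in its input. This article proves an unconditional limit on the precision of such potentials. We consider the initial potentials assigned by closed list types of the core calculus of Knoth et al., with arbitrary user-defined measures and abstract potentials, and compare them with the cost of quicksort with order-preserving partitioning.

If the pivot is the first or the last element, the exact cost on every input is expressible as such a potential. If the pivot is the middle element, the element at any other fixed interior fraction of the list, or the median of three, then every such potential that bounds the cost is $\Omega(n^2)$ on some input of cost $O(n\log n)$. The resulting overestimate of $\Omega(n/\log n)$ is tight: up to a constant, it is that of the bound $n(n-1)/2$, which ignores the values. The lower bound uses only linear arithmetic and the additivity that sharing requires, so stronger typing rules for the same potentials cannot remove it.

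## 1 Introduction

A programmer who implements quicksort soon learns to avoid the first element as the pivot, because sorted inputs then take quadratic time. The usual remedy is the middle element, or the median of the first, middle, and last elements. All three versions are still quadratic in the worst case. They differ in *which* inputs are expensive, so an analysis that explains the difference must look at the values in the list.

**Value-dependent resource analysis.** Liquid resource types (LRT) [14] were designed for questions of this kind. A datatype declaration says how potential is distributed over a data structure, using annotations that may be functions of the stored values. In the leading example, insertion sort is charged for the inversions of its input. The bound is linear on sorted lists and quadratic on reversed ones, although every annotation is written in linear arithmetic. Users may also declare new datatypes, so there is no fixed stock of potentials. *Can a well-chosen datatype do for quicksort what inversions do for insertion sort?*

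**Challenge: ruling out every datatype.** A negative answer must cover much more than counts of pairs or triples. A measure can run a counter machine along the list. A function-valued annotation can record every element seen so far. Indeed, we show that annotations can track the entire recursion of first-pivot quicksort.

**Bounded sensitivity from sharing.** Our first observation is that sharing constrains how this information is used. Splitting an annotation must split the potential, and this forces the potential to be a sum of nonnegative terms, each of which sees a suffix of the list through a bounded number of integers. Consequently, among sufficiently many suitably spaced elements at the end of a list, one can be moved past a threshold while a constant fraction of the potential survives.

**Unbounded sensitivity from pivoting.** Our second observation is that quicksort with an interior pivot behaves differently. It has quadratic inputs in which any one of many small changes makes the cost collapse.

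**Contributions.** We work with closed types for lists of natural numbers in the core calculus of [14], with the potential that the caller must supply, and with order-preserving partitioning. In this setting we prove:

1. A *normal form* and a *sensitivity bound* for list potentials (Lemmas 2 and 3).
2. A *lower bound*. For median-of-three, and for a pivot at any fixed interior fraction of the list, every valid potential is $\Omega(n^2)$ on some input of cost $O(n\log n)$. That input has distinct entries of size at most $n+O(1)$ (Theorem 5).
3. *Exact potentials* for first-pivot and last-pivot quicksort (Proposition 6). These are expressible in the calculus; we do not claim that its typing rules derive them.
4. A *dichotomy*. For these pivot rules, the best achievable overestimate is either $1$ or $\Theta(n/\log n)$ (Corollary 7).

## 2 Overview

### 2.1 Background: Liquid Resource Types

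The standard list type of [14] carries an annotation $\theta=(\theta_1,\theta_2)$, where $\theta_1$ prices elements and $\theta_2$ prices pairs. Matching a list with head $y$ *extracts* $\theta_1(y)$ units of potential. It also *shifts* the annotation, so that the tail receives

$$\bigl(\lambda x.\ \theta_1(x)+\theta_2(y,x),\ \ \theta_2\bigr).$$

The list $[a_1,\dots,a_n]$ then holds $\sum_i\theta_1(a_i)+\sum_{i<j}\theta_2(a_i,a_j)$ units. The core calculus lets the user replace the sort of the annotation and both operators. It also allows a *measure*, such as length, that is computed from the tail towards the head and may carry further potential.

### 2.2 Our Contribution: A Limit on Precision

**Pivots at the ends.** First-pivot quicksort compares two elements unless an earlier element separates their values. To count these comparisons, it suffices to let the shift erase $\theta_2(x,x')$ whenever $y$ separates $x$ from $x'$.

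**Pivots in the interior.** Now run middle-pivot quicksort on

$$18,\ 17,\ 16,\ 15,\ \mathbf{12},\ 14,\ \mathbf{8},\ 13,\ \mathbf{4},\ 11,\ 10,\ 9,\ 7,\ 6,\ 5,\ 3,\ 2,\ 1.$$

The successive pivots are $4$, $8$, and $12$. Each removes only four elements, and the middle then lands on the next bold entry. Longer lists of this shape take quadratic time.

If we exchange $3$ and $4$, the first pivot removes one element fewer, and the middle lands on $13$. In the longer lists, all sufficiently large partitions after such a miss are balanced. Exchanging $7$ and $8$ causes the same miss one step later, and so on.

A precise potential would have to drop after every one of these changes. We show that each of its summands can be sensitive to only $d$ of them, where $d$ depends on the datatype. An input with $2d$ possible changes therefore defeats it.

## 3 Technical Details

### 3.1 Setting the Stage: Potentials and Costs

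**Linear arithmetic.** A function is *Presburger* if its graph is first-order definable in $(\mathbb N,+,\le)$. We use one standard consequence of quantifier elimination and cell decomposition [3].

> **Fact.** For a Presburger function $t:\mathbb N^K\to\mathbb N^d$, the domain has a finite partition such that $t$ agrees with a rational affine map on each part. Each part is a Boolean combination of integer linear inequalities and congruences.

The refinement language of LRT is a simply typed lambda calculus over linear arithmetic, with quantifiers only over scalars. As in the examples of [14], we allow numeric conditionals $\mathsf{ite}$. A scalar term whose free variables are scalar normalizes to a term without abstractions, and so denotes a Presburger function.

**List types.** We consider closed, well-formed types whose inhabitants are all lists of natural numbers and which support pattern matching. The rules of [14, §3 and Appendix B] give such a type the following components.

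- A *measure* $I$ with $I(y::\ell)=\mu(y,I(\ell))$ for a refinement term $\mu$. Its values are tuples of scalars, because the matching rule T-MatD equates them and equality is defined only at scalar sorts.
- An *annotation* $\theta$. Matching shares the context, and sharing is defined only for annotation sorts built from $\mathbb N$ by products and by arrows with scalar domains. After uncurrying, $\theta$ is thus a tuple of $\mathbb N$-valued functions of scalars.
- A *shift operator* $\lhd_y$ and *extraction operators* $\pi_y$ and $\pi_{\mathsf{nil}}$, all given by refinement terms.
- A potential $\phi$ on the measure and a potential $\phi_1$ on each element. We absorb constant potential into $\phi$.

Let $d$ be the larger of two numbers: the number of components of the measure, and one plus the largest arity in $\theta$. We call $d$ the *dimension* of the type. The list type of Section 2.1, with the length measure, has dimension $3$.

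Code Booleans as $0$ and $1$, and code an argument of $\theta$ by a positive component number followed by the scalar arguments, padded with zeros. An annotation is then a function $\theta:X\to\mathbb N$ on a Presburger set $X\subseteq\mathbb N^d\setminus\{0\}$. We put $\theta(0)=0$.

The *potential* of $\ell=[a_1,\dots,a_n]$ is

$$\Phi(\ell)=\phi(I(\ell))+\sum_{i=1}^n\phi_1(a_i)+P(\ell,\theta),\tag{1}$$

where

$$P([\,],\theta)=\pi_{\mathsf{nil}}(\theta),\qquad P(y::\ell,\theta)=\pi_y(\theta)+P(\ell,\lhd_y\theta).$$

We call any function of this form an *LRT potential*.

The well-formedness rule Dtype-Index requires the operators to commute with sharing. That is, each $F\in\{\lhd_y,\pi_y,\pi_{\mathsf{nil}}\}$ is *additive*:

$$F(\theta+\theta')=F(\theta)+F(\theta').\tag{2}$$

The semantics of [14] interprets arrow sorts by full function spaces, so (2) holds for all $\theta,\theta'\in\mathbb N^X$.

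**Quicksort.** A call on $m\ge1$ elements selects a pivot and pays $m-1$ units. It divides the other elements into those smaller than the pivot and the rest, preserving their order, and recurses on both parts.

For $0\le\alpha\le1$, let $Q_\alpha(\ell)$ be the total cost when the pivot is the entry at index

$$\rho(m)=1+\lfloor\alpha(m-1)\rfloor .$$

Let $Q_{\mathrm{med}}(\ell)$ be the cost when the pivot is the median of the entries at indices $1$, $\lceil m/2\rceil$, and $m$. When discussing $Q_{\mathrm{med}}$ we set $\alpha=1/2$, so that $\rho(m)=\lceil m/2\rceil$.

A potential $\Phi$ is *valid* for a cost function $Q$ if $\Phi(\ell)\ge Q(\ell)$ for every list of distinct numbers. Any sound type system derives only valid potentials. Our lower bound concerns all valid potentials, derivable or not.

### 3.2 Potentials of Suffixes

An annotation may contain infinitely much information, but a list of a given length consults it at boundedly many points.

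**Lemma 1 (Finite support).** *For every $K$ there are Presburger maps $t_1,\dots,t_R:\mathbb N^K\to X\cup\{0\}$ such that*

$$P(v,\theta)=\sum_{s=1}^R\theta(t_s(v))\qquad\text{for all }v\in\mathbb N^K,\ \theta\in\mathbb N^X .$$

*Proof.* Write $F_v(\theta)=P(v,\theta)$. By (2), $F_v$ is additive. It is therefore monotone and commutes with multiplication by natural numbers.

Let $\delta_b$ be the indicator function of $b\in X$, and let $\mathbf 1$ be the constant function. For fixed $K$, the value $F_v(\theta)$ is given by a refinement term in $v$ and $\theta$. Substituting the terms for $\delta_b$ and $z\mathbf 1$ shows that

$$(v,b)\mapsto F_v(\delta_b)\qquad\text{and}\qquad(v,z)\mapsto F_v(z\mathbf 1)=zF_v(\mathbf 1)$$

are Presburger. By the Fact, there is an integer $R$ with $zF_v(\mathbf 1)\le R(1+z+\sum_jv_j)$ for all $v$ and $z$. Letting $z\to\infty$ gives $F_v(\mathbf 1)\le R$.

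Enumerate $X$ as $b_0,b_1,\dots$. Given $\theta$, put $\theta^*(b_i)=i\,\theta(b_i)$, and let $\theta_{\ge m}$ be $\theta$ with its first $m$ values replaced by zero. Since $m\theta_{\ge m}\le\theta^*$, we have $mF_v(\theta_{\ge m})\le F_v(\theta^*)$. The integer $F_v(\theta_{\ge m})$ is thus zero for all large $m$. Additivity now gives

$$F_v(\theta)=\sum_{b\in X}F_v(\delta_b)\,\theta(b).$$

In particular, $\sum_bF_v(\delta_b)=F_v(\mathbf 1)\le R$.

List each $b$ exactly $F_v(\delta_b)$ times, in lexicographic order, and pad the list with $0$ to length $R$. Let $t_s(v)$ be its $s$-th entry. Since $R$ is fixed, this is a first-order definition from a Presburger function. ∎

**Lemma 2 (Normal form).** *Let $\Phi$ be an LRT potential of dimension $d$. For every $K$ there are finitely many Presburger maps $t_s:\mathbb N^K\to\mathbb N^d$ with the following property. For every list $u$ there are functions $G_s:\mathbb N^d\to\mathbb N$ such that the concatenation $uv$ satisfies*

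$$\Phi(uv)=\sum_sG_s(t_s(v))\qquad\text{for all }v\in\mathbb N^K.$$

*Proof.* Consider the three parts of (1). The measure $I(uv)$ is determined by $u$ and $I(v)$, and $v\mapsto I(v)$ is Presburger for fixed $K$. Each element potential is either constant or a function of one coordinate of $v$. Finally, $P(uv,\theta)$ is a nonnegative constant plus $P(v,\theta_u)$, where $\theta_u$ results from shifting $\theta$ along $u$. Lemma 1 applies to this last term, with maps that do not depend on $\theta_u$. ∎

### 3.3 Sensitivity of Potentials

We number a suffix from its end, writing $v=[v_K,\dots,v_1]$, and place its entries at different scales. Let $\varepsilon=1/(4K)$. For positive integers $B$ and $D$, consider vectors whose entries are multiples of $D$, and write $\bar v_j=v_j/(DB^j)$. Among these vectors, define

$$W=\{v:\ 2\le\bar v_j<3\text{ for all }j\},$$

$$W_i=\{v:\ 4\le\bar v_i<5,\ \text{ and }\ 2-\varepsilon\le\bar v_j<3+\varepsilon\text{ for all }j\ne i\}.$$

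In $W$, every $\bar v_j$ is below the threshold $7/2$. In $W_i$, only $\bar v_i$ is above it.

**Lemma 3 (Bounded sensitivity).** *Let $\Phi$ be an LRT potential of dimension $d$, and let $K\ge2d$. There are $D\ge1$ and an even $B\ge8$ with the following property. For every list $u$ and every $S\subseteq\{1,\dots,K\}$ of size $2d$, some $i\in S$ and $v'\in W_i$ satisfy*

$$\Phi(uv')\ \ge\ \tfrac14\min_{v\in W}\Phi(uv).$$

*Proof.* Take the maps $t_s$ of Lemma 2 and partition their domains as in the Fact. Let $D$ be a common multiple of all moduli that occur. Every congruence is then constant on vectors of multiples of $D$.

Consider the set $\Omega$ of those vectors with $1\le\bar v_j\le5$ for all $j$. It contains $W$ and every $W_i$. For large $B$, the sign of a nonconstant form $a_0+\sum_ja_jv_j$ on $\Omega$ is the sign of its nonzero coefficient of highest index. Hence each $t_s$ is affine on $\Omega$. Its linear part is a rational $d\times K$ matrix $A_s$, the same for all large $B$.

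Call $i$ *free for $s$* if column $i$ of $A_s$ lies in the span of the columns with larger indices. The other columns are linearly independent, so at most $d$ indices are not free. For each free pair $(s,i)$, fix $h\in\mathbb Q^K$ with

$$A_sh=0,\qquad h_i=1,\qquad h_j=0\ \text{ for }j<i.$$

Now fix a large $B\ge 8$ that is divisible by $4K$ and by all denominators in these finitely many vectors, and that satisfies $2|h_j|\le\varepsilon B$ for all their entries. Neither $B$ nor $D$ depends on $u$.

For a free pair, the translation $v\mapsto v+2DB^ih$ preserves multiples of $D$. It raises $\bar v_i$ by $2$ and changes every other $\bar v_j$ by at most $\varepsilon$. So it maps $W$ injectively into $W_i$, and it leaves $t_s$ unchanged. Since $G_s\ge0$,

$$\sum_{v\in W_i}G_s(t_s(v))\ \ge\ \sum_{v\in W}G_s(t_s(v)).$$

For each $s$, at least $d$ members of $S$ are free. Summing over $s$ and $i$ gives

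$$\sum_{i\in S}\sum_{v\in W_i}\Phi(uv)\ \ge\ d\sum_{v\in W}\Phi(uv)\ \ge\ d\,|W|\min_{v\in W}\Phi(uv).$$

Finally, $|W_i|=(1+2\varepsilon)^{K-1}|W|\le2|W|$. The left side therefore has at most $4d|W|$ terms, and the largest of them satisfies the claim. ∎

### 3.4 Sensitivity of Quicksort

We now generalize the example of Section 2.2. Fix $0<\alpha<1$ and a length $n$, and set

$$p=\rho(n),\qquad J=\Bigl\lfloor\frac{1-\alpha}{2-\alpha}\,p\Bigr\rfloor .$$

Assume $J\ge1$, and note that $J<p/2$. Define

$$m_0=n,\qquad m_j=\Bigl\lceil\frac{p-2j}{\alpha}\Bigr\rceil\quad(1\le j\le J),\qquad r_j=n-m_j .$$

For $j\ge1$, the number $m_j$ is the largest length whose pivot index is $p-2j$:

$$\rho(m_j)=p-2j,\qquad\rho(m_j+1)=p-2j+1.\tag{3}$$

Since $\rho$ is nondecreasing, (3) implies $r_j-r_{j-1}\ge2$. The definitions and the inequality $p>\alpha(n-1)$ also give, for $1\le j\le j+t\le J$,

$$r_j<1+\frac{2j}{\alpha},\qquad r_{j+t}-r_j>\frac{2t}{\alpha}-1,\qquad m_J+J\ge p.\tag{4}$$

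For $\alpha=1/2$ we have, more precisely,

$$r_1\in\{3,4\},\qquad r_{j+1}-r_j=4\quad(j\ge1),\qquad m_J+J-p=p-3J\le2.\tag{5}$$

**The inputs.** Define a permutation $\sigma$ of $1,\dots,n$ as follows. For $1\le j\le J$, position $p-2j+2$ holds the *chain entry* $c_j$, of rank $r_j$. All other entries are *plain*, and they take the remaining ranks in decreasing order.

The $n-p$ positions after $p$ are plain. By (4), the number of plain entries of rank at most $r_J$ is $r_J-J\le n-p$, so these all lie after position $p$. Each plain entry before position $p$ therefore exceeds every chain entry. It follows that

> $(\ast)$ every plain entry is larger than all entries to its right.

The first entry is plain, so it is the maximum. The chain entries decrease from left to right.

Let $w_i$ be the entry of rank $r_i-1$, which is plain. Obtain $\sigma_i$ from $\sigma$ by exchanging the ranks of $c_i$ and $w_i$, keeping the names of entries attached to their positions. Property $(\ast)$ and the order of the chain entries are preserved.

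**Lemma 4 (Fragile quadratic inputs).** *Let $Q$ be $Q_\alpha$ with $0<\alpha<1$, or $Q_{\mathrm{med}}$. There is a constant $C_0$, depending only on $\alpha$, such that*

$$Q(\sigma)\ge Jp/2\qquad\text{and}\qquad Q(\sigma_i)\le C_0\,n\,(i+\log n)\quad\text{for }1\le i\le J.$$

*Proof.* **The slow run.** We show by induction that, for $1\le j\le J$, the run on $\sigma$ makes a call on the $m_{j-1}$ largest entries and selects $c_j$ as the pivot.

The entries missing from this call are $c_1,\dots,c_{j-1}$ and some plain entries after position $p$. They all lie to the right of $c_j$. Hence $c_j$ still has index $p-2j+2=\rho(m_{j-1})$, and $Q_\alpha$ selects it.

The first entry of the call is its maximum. Its minimum has rank $r_{j-1}+1$, so it is plain and, by $(\ast)$, comes last. Thus the median rule also selects $c_j$.

Exactly $m_j$ entries exceed $c_j$, which continues the induction. By (4), these calls cost at least $Jm_J\ge J(p-J)\ge Jp/2$.

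**The miss.** On $\sigma_i$, the first $i$ of these calls have the same entries and pivots. For the median rule, this uses (5): the minimum of each such call is neither $c_i$ nor $w_i$.

This time $m_i+1$ entries exceed $c_i$. The entries missing from the next call all have positions at least $p-2i+2$. By (3), $Q_\alpha$ selects the plain entry $y$ at position $p-2i+1$. The median rule does too, since the first entry is the maximum and the last entry, $w_i$, is the minimum.

Call all the remaining calls *ordinary*. Each of them acts on an interval of ranks lying entirely above $y$ or entirely below $y$.

**Ordinary calls are balanced.** Consider an ordinary call on $m\ge m^*$ entries, where $m^*=16(i+4)/\alpha$.

Suppose it contains $t+1$ chain entries. The exchange moved one chain rank by one, so (4) gives $2t/\alpha-2<m-1$. Hence the call contains at most $\alpha m/2+2$ chain entries.

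If it contains any, it lies below $y$. By $(\ast)$, its plain entries are then to the right of $y$, and fewer than $i$ of them precede position $p$. So every chain entry has index at most $\alpha m/2+i+1$ in the call. This is less than $\alpha m-1<\rho(m)$, so the entry $e$ at index $\rho(m)$ is plain.

By $(\ast)$, the entries after $e$ are smaller than $e$, and the plain entries before $e$ are larger. Their numbers are, respectively, at least

$$m-\rho(m)\ge\frac{(1-\alpha)m}{2}\qquad\text{and}\qquad\rho(m)-1-\Bigl(\frac{\alpha m}2+2\Bigr)\ge\frac{\alpha m}{4}.\tag{6}$$

We check that the median rule also selects $e$. The last entry is smaller than $e$, so it suffices to show that the first entry $f$ is larger. If $f$ is plain, this is $(\ast)$. Otherwise $f$ is the largest chain entry in the call, and there are two cases.

- If $f=c_j$ with $j<J$, then the entries of the call above $f$ have ranks strictly between those of $c_j$ and $c_{j+1}$. By (5) there are at most four.
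- If $f=c_J$, then the entries above $f$ are plain. Fewer than $i$ of them precede position $p$. At most three follow it: the $m_J+J-p\le2$ entries there of rank above $r_J$, and possibly $w_J$.

In both cases at most $i+3$ entries of the call exceed $f$. By (6), at least $4(i+4)$ exceed $e$. Therefore $f>e$.

**The total cost.** Put $\beta=\min\{\alpha/4,(1-\alpha)/2\}$. By (6), an ordinary call of size $m\ge m^*$ has subcalls of size at most $(1-\beta)m$. A branch of the recursion thus contains at most $i+1$ calls that are not ordinary, $O(\log n)$ ordinary calls of size at least $m^*$, and at most $m^*$ smaller nonempty calls. The depth is $O(i+\log n)$, and each level costs at most $n$. ∎

### 3.5 The Lower Bound

Combining the two sensitivity lemmas gives our main result.

**Theorem 5 (Imprecision).** *Let $Q$ be $Q_\alpha$ with $0<\alpha<1$, or $Q_{\mathrm{med}}$ with $\alpha=1/2$. There is a constant $C$, depending only on $\alpha$, for which the following holds. If $\Phi$ is an LRT potential of dimension $d$ that is valid for $Q$, then for every $n\ge Cd$ there is a list $\ell$ of $n$ distinct natural numbers with*

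$$Q(\ell)\le C\,n\,(d+\log n)\qquad\text{and}\qquad\Phi(\ell)\ge\frac{\alpha^2(1-\alpha)}{32}\,n^2 .$$

*The entries of $\ell$ are at most $n+M$, where $M$ depends only on $\alpha$ and the type.*

*Proof.* Put $k=2d$. We have $p>\alpha(n-1)$ and $J>(1-\alpha)p/2-1$. So for a large enough $C$, the assumption $n\ge Cd$ gives

$$J\ge k\qquad\text{and}\qquad Jp/2\ge\alpha^2(1-\alpha)n^2/8 .$$

The permutation $\sigma$ has $K=r_k-k$ plain entries of rank at most $r_k$. They form its suffix $[v_K,\dots,v_1]$, in decreasing order. For $j\le k$, the entry $w_j$ is $v_{\kappa_j}$, where $\kappa_j=r_j-j$ and $1\le\kappa_1<\dots<\kappa_k=K$. Let $S=\{\kappa_1,\dots,\kappa_k\}$, and take $B$ and $D$ from Lemma 3.

Define a list $u$ by assigning values to the first $n-K$ entries of $\sigma$:

- for $j\le k$, the entry $c_j$ receives $\tfrac72DB^{\kappa_j}$;
- an entry of rank $r>r_k$ receives $5DB^K+r$.

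Since $B\ge8$, the ranges $[DB^j,5DB^j]$ are disjoint and increasing in $j$. Therefore $uv$ has the relative order of $\sigma$ for every $v\in W$, and that of $\sigma_j$ for every $v\in W_{\kappa_j}$.

The cost of quicksort depends only on relative order. Validity and Lemma 4 thus give $\Phi(uv)\ge Jp/2$ throughout $W$. By Lemma 3, there are $j\le k$ and $v'\in W_{\kappa_j}$ such that $\ell=uv'$ satisfies

$$\Phi(\ell)\ge Jp/8\ge\alpha^2(1-\alpha)n^2/32 .$$

By Lemma 4, $Q(\ell)=Q(\sigma_j)\le C_0n(2d+\log n)$, so it suffices to take $C\ge2C_0$.

The entries of $\ell$ are at most $n+5DB^K$. By (4), $K<1+4d/\alpha$, and $B$ and $D$ depend only on $K$ and the type. Taking the maximum over these finitely many $K$ gives $M$. ∎

For the middle pivot and for median-of-three, the lower bound is $n^2/256$, whatever the datatype.

## 4 Evaluation

We now measure Theorem 5 against what LRT potentials can achieve. Both the restriction to interior pivots and the size of the gap are sharp.

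### 4.1 Exact Datatypes

**First pivot.** Take annotations $(\theta_1,\theta_2)$ as in Section 2.1, with $\pi_{\mathsf{nil}}=0$ and $\pi_y(\theta)=\theta_1(y)$. Define

$$\lhd_y(\theta_1,\theta_2)=\Bigl(\lambda x.\ \theta_1(x)+\theta_2(y,x),\ \ \lambda(x,x').\ \mathsf{ite}\bigl((x<y)=(x'<y),\ \theta_2(x,x'),\ 0\bigr)\Bigr).$$

The initial annotation is the pair of constant functions $(0,1)$.

**Last pivot.** Take annotations $(q,f,g)$, where $q\in\mathbb N$ and $f,g$ are functions on intervals $[a,b)$ with $b\in\mathbb N\cup\{\infty\}$. An interval is coded by two numbers and a Boolean. The shift $\lhd_y$ leaves $q$ unchanged, and leaves $f$ and $g$ unchanged on intervals that do not contain $y$. For $y\in[a,b)$ it sets

$$f'[a,b)=f[a,b)+q,\qquad g'[a,b)=f[a,b)+g[a,y)+g[y,b).$$

Let $\pi_y=0$ and $\pi_{\mathsf{nil}}(q,f,g)=g[0,\infty)$. The initial annotation is $(1,0,0)$.

In both types we use the length measure and take $\phi=\phi_1=0$. All the operators are refinement terms that are additive, and hence monotone, in the annotation. They therefore meet the sharing and subtyping conditions of Dtype-Index.

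**Proposition 6 (Exact potentials).** *On all lists of natural numbers, the potentials of these two types are $Q_0$ and $Q_1$, respectively.*

The proof is in the Appendix.

### 4.2 Pivot Rules Compared

For $n\ge2$, the *overestimate* of a valid potential is the supremum of $\Phi(\ell)/Q(\ell)$ over lists of $n$ distinct numbers.

**Corollary 7 (Dichotomy).** *The best overestimate achievable by a valid LRT potential is as follows.*

| Pivot | Best overestimate | Attained by |
|---|---|---|
| First or last element | $1$ | Section 4.1 |
| Fixed fraction $0<\alpha<1$ | $\Theta(n/\log n)$ | $n(n-1)/2$ |
| Median of three | $\Theta(n/\log n)$ | $n(n-1)/2$ |

*Proof.* The first row is Proposition 6, and the lower bounds in the other rows follow from Theorem 5. For the upper bounds, the list type of Section 2.1 with annotation $(0,1)$ has potential $n(n-1)/2$. The cost of a run is the sum of the depths in its binary tree of $n$ pivots. This sum is at most $n(n-1)/2$ and is always $\Omega(n\log n)$. ∎

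### 4.3 Discussion and Limitations

The proof of Theorem 5 uses no typing derivation. Better solvers, richer polymorphism, and handwritten lemmas cannot improve the bound as long as the potentials keep the form (1).

The proof also never assumes that $\theta$, $\phi$, or $\phi_1$ is definable. They may be arbitrary $\mathbb N$-valued functions, so allowing products or integer logarithms in them does not help. Linear arithmetic is needed only in the measure and in the shift and extraction operators.

The results have four restrictions.

1. They concern the core calculus, which expresses the potentials of the library types List and EList of [14]. We do not treat the abstract refinements of the full system, or types that depend on extra arguments describing the input.
2. They concern the potential that the caller must supply. They do not cover a net bound obtained by subtracting potential returned with the result.
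3. They assume order-preserving partitioning, as is common on functional lists.
4. Proposition 6 establishes expressibility only. Whether the core typing rules can verify quicksort against an exact potential remains open here.

## 5 Related Work

Type-based amortized analysis began with the linear bounds of Hofmann and Jost [10]. It was extended to polynomial [9] and exponential [12] bounds and to regular recursive types [6], and a related line of work treats logarithmic bounds [11]. Kahn et al. [13] describe the reallocation of potential by finite matrices. Lemma 1 shows that the function-valued annotations of LRT are also used through finite linear combinations. The resulting sums resemble the run semantics of weighted automata, whose correspondence with linear register updates is known [1].

The closest work is that of Knoth et al. [14]. They discuss limitations of their checker for logarithmic and multivariate bounds, but prove no lower bound over user-defined datatypes. Pham and Hoffmann [19] show that polynomial amortized analysis captures the polynomial-time functions, and give a sufficient condition for typability. Their results concern the existence of a polynomial bound, whereas ours concern the precision of a bound on individual inputs. We know of no earlier published lower bound on the precision of LRT potentials. Chen and Wang [2] verify lower bounds on the cost of programs, which is a different question.

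Systems with richer specification languages lie outside our hypotheses. These include monadic refinements [20], cost analysis in Liquid Haskell [7], and the dependently typed analysis of Xu and Wang [22], whose potentials are recursive type-level functions.

Several ingredients of our proofs have classical antecedents. The finite-support step of Lemma 1 is an elementary nonnegative analogue of Specker's theorem, which says that a homomorphism $\mathbb Z^{\mathbb N}\to\mathbb Z$ depends on finitely many coordinates [21]. Contrasting low-degree representations with high sensitivity is familiar from Boolean complexity [18]. The description of quicksort's comparisons by unseparated pairs adapts the textbook analysis of the algorithm [8, 16].

Quadratic inputs are also well known. Musser [17] gives them for median-of-three, and McIlroy [15] constructs them for a broad class of implementations. Brodal et al. [4] study quicksort on presorted inputs, and Fouz et al. [5] study it under random perturbations. Lemma 4 supplies the additional property that our argument needs: one quadratic input with many separate exchanges of adjacent ranks, each of which removes the quadratic cost.

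## Appendix: Proof of Proposition 6

### A.1 List: First-Pivot Potential

Say that $y$ *separates* $x$ and $x'$ if exactly one of them is smaller than $y$. For $\ell=[a_1,\dots,a_n]$, let $U(\ell)$ be the set of pairs $i<j$ such that no $a_l$ with $l<i$ separates $a_i$ and $a_j$.

*Claim.* $P(\ell,(0,1))=|U(\ell)|=Q_0(\ell)$.

*Proof.* We first show by induction on $\ell$ that

$$P(\ell,(\theta_1,\theta_2))=\sum_j\theta_1(a_j)+\sum_{(i,j)\in U(\ell)}\theta_2(a_i,a_j).$$

Both sides vanish on the empty list. For a list with head $y$, extraction contributes $\theta_1(y)$. By the induction hypothesis, the first component of the shift contributes the remaining $\theta_1$ terms and all pairs that begin at the head. The second component contributes the pairs in $U$ of the tail that $y$ does not separate. This proves the formula, and hence the first equality.

For the second equality, $U(\ell)$ contains the $n-1$ pairs that begin at the head. Every other pair in $U(\ell)$ lies within one part of the partition around the head. An element of one part never separates two elements of the other. So $|U(\ell)|$ is $n-1$ plus the values of $|U|$ on the two parts, which is the recurrence defining $Q_0$. ∎

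### A.2 List: Last-Pivot Potential

Write $u|_{[a,b)}$ for the sublist of $u$ consisting of its entries in $[a,b)$.

*Claim.* Shifting $(1,0,0)$ along $u$ gives $(1,f,g)$, where $f[a,b)$ is the length of $u|_{[a,b)}$ and $g[a,b)=Q_1(u|_{[a,b)})$.

*Proof.* This holds for the empty list. Now append $y$ to $u$. If $y\notin[a,b)$, nothing changes. Otherwise the sublist grows by one, and $y$ becomes its last entry and hence its pivot. Partitioning costs $f[a,b)$ and produces $u|_{[a,y)}$ and $u|_{[y,b)}$, whose costs are $g[a,y)$ and $g[y,b)$. These are exactly the updates made by $\lhd_y$. ∎

The only potential extracted is $g[0,\infty)$ at the end of the list. By the claim, it equals $Q_1(\ell)$.
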